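# The Price of Ultraconservativeness in Online Multiclass Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how many mistakes an online multiclass algorithm must pay for being *ultraconservative*, that is, for changing only the prototype of the correct label and the prototypes that score at least as high. For $k$ classes, instances of norm at most $R$ in $\mathbb R^n$, and a small margin $\gamma$, the optimal mistake bound without this restriction is $\Theta(kn\log(R/\gamma))$. We show that for $n\ge k$ the optimal bound for deterministic ultraconservative algorithms is $\Theta(k^2n\log(R/\gamma))$, even with unlimited memory and computation. We also show that one bias term per class lowers the price from $k$ to $\sqrt k$. The algorithm that achieves this deliberately spoils the prototypes it updates, so that a later mistake allows it to update all of them. A matching lower bound holds in high dimension. Finally, algorithms that update only two prototypes per mistake pay the full factor of $k$ even with bias terms. Access to the whole error-set is therefore provably useful.

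## 1. Introduction

In this paper we study the cost of a design principle for online multiclass algorithms. The algorithms keep one prototype vector per class and predict the class whose prototype has the largest inner product with the instance. Crammer and Singer (2003) call such an algorithm ultraconservative if it updates only the prototypes involved in the current mistake. They prove a mistake bound of $2R^2/\gamma^2$ for a family of such algorithms. The bound is the same whether the update is spread over all the offending prototypes or applied only to the highest-scoring one.

The principle extends *conservativeness*, the rule of updating only on mistakes, which costs nothing in the mistake bound model (Littlestone, 1988). Is ultraconservativeness free as well? It is when the dimension is unrestricted, since order $R^2/\gamma^2$ mistakes are then unavoidable (Beygelzimer et al., 2019). We answer the question for small margins, where the best bounds depend on the dimension and are logarithmic in $R/\gamma$. Table 1 gives the results.

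| Algorithms | Optimal mistake bound | Range |
|---|---|---|
| Conservative (known baseline) | $\Theta(knL)$ | |
| Ultraconservative | $\Theta(k^2nL)$ | $n\ge k$ |
| Ultraconservative | $\Omega(kn^2L)$ and $O(kn^2L\log(1+k/n))$ | $\sqrt k\le n\le k$ |
| Ultraconservative, with biases | $\Theta(k^{3/2}nL)$ | $n\ge e^{C\sqrt k\log k}$ |
| Two prototypes per mistake, with or without biases | $\Theta(k^2nL)$ | $n\ge k$ |

*Table 1: Bounds for deterministic algorithms. Here $L=\log(R/\gamma)$, and we assume $k,n\ge C$ and $R/\gamma\ge(kn)^C$ for an absolute constant $C$.*

The upper bound with biases holds in every dimension. For each fixed $\varepsilon>0$ it is tight up to a factor of $k^\varepsilon$ already in dimension polynomial in $k$. The same bounds hold without biases if the instances are nonnegative.

We start in Section 3 with a simple reduction that loses a factor of $k$. In Section 4 we describe and analyze an algorithm that does better. Section 5 proves that the factor of $k$ is necessary in general, and Section 6 proves that the factor of $\sqrt k$ is necessary with biases. Section 7 lists the remaining gaps.

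**Related Work** Mistake bounds that are logarithmic in the margin come from cutting-plane methods (Maass and Turán, 1994; see also Yang et al., 2009). For multiclass problems, Guruganesh et al. (2021) compare the halving bound, which is linear in $k$, with the quadratic bound of an all-pairs reduction. Our lower bound shows that ultraconservativeness alone forces a quadratic dependence. Later work on ultraconservative algorithms, such as that of Louche and Ralaivola (2015), uses Perceptron-type analyses. We know of no earlier separation between ultraconservative and conservative algorithms.

Several of our tools are borrowed. The convex program of Section 4 uses constraints of the kind found in confidence-weighted learning (Crammer et al., 2008), and its analysis is in the spirit of the method of inscribed ellipsoids (Tarasov et al., 1988). Dong et al. (2022) also keep a separate localization set for each block of variables. Our blocks are random sets of about $\sqrt k$ classes, an idea from the lower bound of Katz and Trevisan (2000) for locally decodable codes.

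The linear code in Section 6 is the coded caching scheme of Maddah-Ali and Niesen (2014). To reach polynomial dimension we restrict its generalization by Shangguan et al. (2018) to sets with small intersections. Caching schemes of polynomial size were first obtained by Shanmugam et al. (2017).

## 2. Preliminaries

Labels belong to $[k]=\{1,\dots,k\}$, where $k\ge2$. A hypothesis is a $k\times n$ matrix $M$ with rows $M_r$, and the *score* of class $r$ on $x$ is $M_r\cdot x$. In a hypothesis *with biases* the score is $M_r\cdot x+b_r$, and we regard $b_r$ as part of row $r$. Norms and inner products of matrices are those of their concatenated rows. Logarithms are natural unless a base is shown.

The *error-set* $E$ of an example $(x,y)$ consists of the classes $r\ne y$ that score at least as high as $y$. A round is a *mistake* if $E\neq\emptyset$, so ties count against the algorithm. We say that a mistake *touches* the rows in $T=E\cup\{y\}$.

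**Definition 1 (Crammer and Singer, 2003)** *An algorithm is conservative if it changes its hypothesis only on mistakes. It is ultraconservative if, in addition, it changes only the rows touched by the mistake.*

Algorithms are deterministic. We place no limit on their memory, their running time, or the values they write in the touched rows.

A sequence is *$(R,\gamma)$-separable* if its instances have norm at most $R$ and some $M^*$ with $\|M^*\|\le1$ satisfies $(M^*_y-M^*_r)\cdot x\ge\gamma$ for every example $(x,y)$ and every $r\ne y$. The lower bounds allow the algorithm to know $R$ and $\gamma$. Throughout, $L=\log(R/\gamma)$.

## 3. From Conservative to Ultraconservative

Any conservative algorithm can be imitated by copying its rows as they become available for update.

**Lemma 2** *A conservative algorithm with mistake bound $B$ can be turned into an ultraconservative algorithm with mistake bound $(k-1)B$ that changes at most two rows per mistake.*

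**Proof** Let $W$ be the matrix of the given algorithm, and start with $M=W$. On a mistake, take a highest-scoring $r\in E$. If rows $y$ and $r$ of $M$ agree with $W$, then $W$ errs too, and we pass the example to the given algorithm. In either case we then copy rows $y$ and $r$ from $W$ to $M$.

At most $B$ examples are passed on, and after each of them at most $k-2$ rows disagree. Every other mistake reduces the number of disagreeing rows. ■

To do better we need large error-sets. Suppose that we give every touched row a very negative bias. The next example labeled by one of these classes touches all $k$ rows, and we can replace the whole matrix. An adversary can delay this only by revealing errors on disjoint pairs of classes. The next section shows how to profit from all of these errors together.

## 4. The Parking Algorithm

The algorithm works in phases. During a phase it holds a fixed matrix $W$ and a shrinking set $A$ of *active* rows. Active rows of $M$ agree with $W$ and have zero bias. All other rows are *parked* at a common *parking point* $c$. We give two versions.

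*Version 1* uses no biases and accepts arbitrary instances. The centerpoint theorem (Rado, 1946) states that for any $a$ points in $\mathbb R^n$, counted with multiplicity, there is a point $c$ such that every closed half-space containing $c$ contains at least $a/(n+1)$ of them. We take such a point for $(W_r)_{r\in A}$ and set
$$\rho=2(n+1)\log\Big(1+\frac{k}{n+1}\Big).$$

*Version 2* uses a parking point that never scores higher than any row of $W$, and sets $\rho=1$. With biases, we take the zero prototype with bias $-R\max_r\|W_r\|$. If the instances are nonnegative, the coordinatewise minimum of the rows of $W$ works without biases.

It remains to choose $W$. The algorithm stores a set $Z$ of matrices $z=(e_y-e_r)x^\top$, and we call $\{y,r\}$ the support of $z$. Let $p=1/\sqrt k$, and give each nonempty $S\subseteq[k]$ the weight
$$\omega_S=k\,p^{|S|}(1-p)^{k-|S|}+\rho\,\mathbf 1[S=[k]].$$
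Write $W_S$ and $z_S$ for the concatenations of the rows indexed by $S$. For $w\in\mathbb R^d$ and a positive definite $d\times d$ matrix $\Sigma$, define
$$\varphi(w,\Sigma)=\|w\|^2+\operatorname{tr}\Sigma-\log\det\Sigma-d\ \ge0.$$
We say that $(w,\Sigma)$ *satisfies* a vector $z$ if $w\cdot z\ge\sqrt{z^\top\Sigma z}$. The matrix $W$ is obtained from the program
$$
\begin{aligned}
\min_{W,(\Sigma_S)}\quad&\sum_S\omega_S\,\varphi(W_S,\Sigma_S)\\
\text{subject to:}\quad&(W_S,\Sigma_S)\text{ satisfies }z_S\text{ for all }z\in Z\text{ and }S\supseteq\operatorname{supp}z.
\end{aligned}\tag{1}
$$
The objective has compact sublevel sets, so a minimum exists whenever the program is feasible. The algorithm is given in Figure 1.

> **Initialize:** $Z=\emptyset$, $M=W=0$, $A=[k]$. Choose a parking point $c$.
>
> **Loop:** On each mistake $(x,y)$, with $T=E\cup\{y\}$:
>
> 1. If $T\subseteq A$, call the mistake *informative*. Choose $r\in E$ and add $(e_y-e_r)x^\top$ to $Z$.
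> 2. If $T=[k]$, end the phase. Obtain $W$ from (1), set $M\leftarrow W$ and $A\leftarrow[k]$, and choose a new $c$.
> 3. If $T\ne[k]$, set $A\leftarrow A\setminus T$, choose a new $c$ unless the mistake was informative, and set $M_r\leftarrow c$ for all $r\in T$.

*Figure 1: The parking algorithm. Only touched rows are changed.*

### 4.1 Analysis

We first bound the length of a phase.

**Lemma 3** *The first mistake of a phase is informative, and the matrices stored during a phase have disjoint supports. A phase contains at most $\rho$ uninformative mistakes.*

**Proof** The first two claims hold because a phase starts with $A=[k]$ and touched rows leave $A$.

On an uninformative mistake, $T$ contains a parked row, so $y$ scores no higher than $c$. Hence $T$ contains every parked row and every active row that scores at least as high as $c$. In particular, when step 3 chooses a new $c$, the set $A$ is nonempty and all parked rows move together. In Version 2 we get $T=[k]$, and the phase ends.

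In Version 1, let $a$ be the size of $A$ when the current $c$ was chosen, and let $a'=|A\setminus T|$. At least $a/(n+1)$ of those $a$ rows have $W_r\cdot x\ge c\cdot x$, and none of these is in $A\setminus T$. Thus
$$a-a'\ge\max\Big\{1,\frac a{n+1}\Big\}\ge\frac{n+1+a}{2(n+1)}.$$
Each uninformative mistake therefore lowers $\log(n+1+a)$ by at least $1/(2(n+1))$. This quantity starts at $\log(n+1+k)$ and never falls below $\log(n+1)$. ■

The next lemma measures the progress made in a single block $S$. Its proof is in Appendix A.

**Lemma 4** *Given $(w^0,\Sigma^0)$ and $(w^1,\Sigma^1)$, let $\bar w=(w^0+w^1)/2$. There is a $\bar\Sigma$ such that $(\bar w,\bar\Sigma)$ satisfies every vector satisfied by both pairs, and*
$$\varphi(\bar w,\bar\Sigma)\le\tfrac12\varphi(w^0,\Sigma^0)+\tfrac12\varphi(w^1,\Sigma^1).$$
*If $(w^1,\Sigma^1)$ satisfies some $z\ne0$ with $w^0\cdot z\le0$, then $\log(9/8)$ can be subtracted from the right-hand side.*

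We can now prove the mistake bound.

**Theorem 5** *On an $(R,\gamma)$-separable sequence, the parking algorithm makes at most*
$$9(\sqrt k+\rho)\,kn\,\log\Big(1+\frac{2R^2}{kn\gamma^2}\Big)$$
*mistakes.*

**Proof** Let $\Psi$ be the optimal value of (1). Initially $\Psi=0$. Every stored $z$ has $\|z\|\le\sqrt2R$ and $M^*\cdot z\ge\gamma$. So for each $\sigma>0$, the choice $W=(\sqrt2R\sigma/\gamma)M^*$ and $\Sigma_S=\sigma^2I$ is feasible. Since $\sum_{S\ni r}\omega_S=\sqrt k+\rho$ for every $r$,
$$\Psi\le(\sqrt k+\rho)\Big(\frac{2R^2\sigma^2}{\gamma^2}+kn(\sigma^2-1-\log\sigma^2)\Big).$$
Taking $\sigma^2=kn/(kn+2R^2/\gamma^2)$ gives
$$\Psi\le(\sqrt k+\rho)\,kn\log\Big(1+\frac{2R^2}{kn\gamma^2}\Big).\tag{2}$$

Now consider a phase, possibly unfinished, with $m\ge1$ informative mistakes. Let $\Psi^0$ and $\Psi^1$ be the optimal values before and after its constraints are added, and let $W^0$ be the matrix used in the phase. Each new $z$ has $W^0\cdot z\le0$. The new supports are $m\le k/2$ disjoint pairs, so the sets containing at least one of them have total weight
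$$k\big(1-(1-1/k)^m\big)+\rho\ge m/2+\rho.$$

Apply Lemma 4 to the two optimal solutions in every block. The midpoints are the blocks of a single matrix, so the result is feasible for the old program. Hence
$$\Psi^0\le\tfrac12(\Psi^0+\Psi^1)-(m/2+\rho)\log(9/8),$$
and therefore $\Psi^1-\Psi^0\ge(m+\rho)/9$. By Lemma 3 the phase has at most $m+\rho$ mistakes. Summing over the phases and using (2) completes the proof. ■

A conservative algorithm can use the single block $S=[k]$, with weight one, and solve (1) after every mistake. The same proof then gives $O(knL)$ mistakes for $R/\gamma\ge2$. Together with Lemma 2 and Theorem 5, this proves all the upper bounds in Table 1.

## 5. A Lower Bound for Ultraconservative Algorithms

In this section we show that, without biases, no method of parking avoids a factor of $\min\{k,n\}$.

**Theorem 6** *There is an absolute constant $C$ such that the following holds for $k,n\ge C$ and $R/\gamma\ge(kn)^C$. Every ultraconservative algorithm without biases makes*
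$$\Omega\big(\min\{k,n\}\,knL\big)$$
*mistakes on some $(R,\gamma)$-separable sequence. The same holds for every algorithm, with or without biases, that changes at most two rows per mistake. Every conservative algorithm makes $\Omega(knL)$ mistakes on some such sequence.*

Our adversaries keep a shrinking set of candidate targets. They present only mistakes whose labels are correct, with the required margin, for every remaining candidate. If an adversary can do so forever the lower bound is immediate, so we assume that each of its steps terminates.

### 5.1 Duels

Fix $K+1\ge3$ classes, called *players* and numbered $0,\dots,K$. The instances we use are affine functions of a *selector* $s\in[0,1]^{K+1}$ and a vector $\xi$ with $\|\xi\|\le1$. Up to a term common to all classes, the target gives player $r$ the score $s_r+w_r\cdot\xi$ for a short vector $w_r$.

The *gap* of $y$ is $s_y-\max_{r\ne y}s_r$. An instance is a *duel* between $y$ and $r$ if $s_y,s_r\ge3/8$ and all other entries of $s$ are at most $1/4$.

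Let $F_r(s,\xi)$ be the algorithm's score for player $r$. It is affine in $(s,\xi)$, with or without biases. Let $\alpha_{yr}=\alpha_{ry}$ be the derivative of $F_y-F_r$ in the selector direction $(e_y-e_r)/2$, and let $\alpha=\max_{y\ne r}\alpha_{yr}$. When $\alpha>0$, define the *normalized scores*
$$f_r=s_0+(F_r-F_0)/\alpha.\tag{3}$$
They rank the players in the same order as the $F_r$. The following lemma, proved in Appendix A, shows that classifying duels correctly nearly determines them.

**Lemma 7** *Fix $\xi$ and $0<\tau\le1/8$. Suppose that, for all players $y\neq r$, we have $F_y>F_r$ on every duel $(s,\xi)$ between $y$ and $r$ with $s_y-s_r=\tau$. Then $\alpha>0$, and $|f_r(s,\xi)-s_r|\le50\tau$ for all $r$ and all $s\in[0,1]^{K+1}$.*

### 5.2 The Construction

There is an absolute integer $c_0$ such that every probability measure on $\mathbb R^d$ is approximated within $1/8$, on all half-spaces, by the empirical measure of $c_0d$ points of its support (Vapnik and Chervonenkis, 1971). Apply this to the uniform measure on the unit ball, whose one-dimensional marginals have density at most $d/2$. We obtain $c_0d$ points, at most half of which lie in any slab of width $1/(2d)$.

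Let $K=(c_0+1)d+1$, and call these points $a_{d+2},\dots,a_K$. Put $a_i=e_i$ for $1\le i\le d$, and $a_{d+1}=0$. Choose $d$ to be a small constant multiple of $\min\{k,n\}$, so that
$$G=\lfloor(k-1)/K\rfloor=\Omega(k/d),\qquad B=\lfloor(n-2K)/d\rfloor=\Omega(n/d).$$
For a sufficiently small absolute constant $c_1>0$, set
$$\kappa=\frac{c_1}K,\qquad\zeta=\frac1{4k^2},\qquad\beta=\frac{\zeta\kappa}{10},\qquad\delta=\frac{k\sqrt n\,\gamma}{\zeta R}.$$
If $C$ is large enough, then $\delta\le\beta$.

*The targets.* Reserve $K$ coordinate planes and $B$ further blocks of $d$ coordinates. One class, called $0$, has the zero prototype. The others are named $(g,r)$, with $r\in[K]$, and form $G$ full groups and possibly one partial group. Class $(g,r)$ has the vector $v_g=(\cos(g/k),\sin(g/k))$ in plane $r$. If its group is full, it also has $\beta\Theta^{g,h}a_r$ in each block $h$. All other coordinates are zero.

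Each $\Theta^{g,h}$ is a skew-symmetric $d\times d$ matrix. For each entry above the diagonal, the adversary keeps an interval of candidate values, initially $[0,1/d]$.

*The games.* The adversary plays one game for each $(g,h)\in[G]\times[B]$. The players are class $0$ and group $g$. The instance $x(s,\xi)$ has $(s_r-s_0)v_g$ in plane $r$, has $\xi$ in block $h$, and is zero elsewhere. Write $\Theta=\Theta^{g,h}$, $w_0=0$ and $w_r=\beta\Theta a_r$, so that $\|w_r\|\le\beta$.

After we add $s_0$ to all target scores, player $r$ scores $s_r+w_r\cdot\xi$. A non-player $(g',r)$ scores at most
$$(1-\lambda)s_0+\lambda s_r+\beta\|\xi\|,\qquad\text{where }\lambda=v_g\cdot v_{g'}\in[1/2,\,1-\zeta].\tag{4}$$

The *pool* consists of the following examples, each with label $y$.

- **(a)** Instances in which $y$ has gap at least $\kappa$.
- **(b)** Instances with $\xi=0$ in which $y$ has gap at least $\delta$.
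- **(c)** For distinct $y,r\ge1$ and any $\xi$, the duel with $s=\frac12(e_y+e_r)+\theta e_r$, where $\theta+\delta$ is the minimum of $(w_y-w_r)\cdot\xi$ over the remaining candidates. Note that $|\theta|\le3\beta$.

Every candidate has margin at least $\zeta\delta$ on the pool. Indeed, by (4) the margin is at least $\zeta\kappa-2\beta$ in (a) and at least $\zeta\delta$ in (b). In (c) it is at least $\delta$ against $r$, and at least $\zeta/2-5\beta$ against all other classes.

Candidates have norm at most $\sqrt{kn}$ and instances have norm at most $\sqrt k$. By the choice of $\delta$, rescaling both gives an $(R,\gamma)$-separable sequence.

*The stages.* Call a hypothesis *consistent* if it errs on no duel in the pool. A game begins with the adversary presenting mistakes until the hypothesis is consistent. In each subsequent *stage*, the adversary replaces the interval of one entry of $\Theta$ by its first or last quarter. It then presents mistakes from the new pool until the hypothesis is consistent again.

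### 5.3 Analysis

The vectors $w_r$ are the velocities of the points $a_r$ under an infinitesimal rotation. A rigid motion cannot be changed at only a few of these points, and this gives our first lemma.

**Lemma 8** *There is an absolute constant $C_1$ such that, if the interval has length $\ell\ge C_1d\delta/\beta$, then one of the two quarters forces at least $c_0d/2$ players' rows to change during the stage. This holds with or without biases.*

**Proof** Consider a consistent hypothesis, and let $m_r$ be the gradient of $f_r$ in $\xi$. Lemma 7, applied to (a) and (b), gives
$$\|m_r\|\le50\kappa\le1,\qquad f_r(s,\xi)=s_r+m_r\cdot\xi+O(\delta).$$
Now use (c) with $\xi$ and with $-\xi$. It follows that $(m_y-m_r)\cdot\xi$ is within $O(\delta)$ of the range of $(w_y-w_r)\cdot\xi$ over the candidates. Skew-symmetry gives $(w_y-w_r)\cdot(a_y-a_r)=0$, so
$$(m_y-m_r)\cdot(a_y-a_r)=O(\delta)\qquad\text{for all }y,r\ge1.\tag{5}$$

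Let $\Theta_{ji}$ be the entry treated in this stage, and put $\mu=m_i-m_{d+1}$. Then $\mu\cdot e_j$ is within $O(\delta)$ of the range of $\beta\Theta_{ji}$. For $r\ge d+2$, add (5) for the pairs $(r,d+1)$ and $(i,d+1)$, and subtract (5) for $(r,i)$. This gives
$$(m_r-m_{d+1})\cdot e_i+\mu\cdot a_r=O(\delta).\tag{6}$$

Use superscripts $0$ and $1$ for the beginning and end of the stage. One of the two quarters is at distance at least $\ell/4$ from $\mu^0\cdot e_j/\beta$, and the adversary chooses it. For large $C_1$ we get
$$\|\mu^1-\mu^0\|\ge\beta\ell/4-O(\delta)\ge\beta\ell/8.$$

Suppose that rows $u,u'\ge d+2$ are unchanged. Then $\alpha^0(f^0_u-f^0_{u'})=\alpha^1(f^1_u-f^1_{u'})$. Evaluating at $(s,\xi)=(e_u,0)$ shows that $\alpha^0/\alpha^1=1+O(\delta)$. Hence $m_u-m_{u'}$ changes by $O(\delta)$ in norm, and (6) yields
$$(\mu^1-\mu^0)\cdot(a_u-a_{u'})=O(\delta).$$
The points $a_u$ of all such unchanged rows thus lie in a slab of width $O(\delta/(\beta\ell))$. For large $C_1$ this width is at most $1/(2d)$, so at most half of the $c_0d$ rows are unchanged. ■

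The second lemma shows that the adversary can keep error-sets small, wherever the algorithm puts the touched rows. This is the only place where we use the absence of biases.

**Lemma 9** *Consider an ultraconservative algorithm without biases. Let $U$ be the set of players not yet touched in the current stage. If $|U|\ge3$ and the hypothesis is not consistent, then some mistake in the pool touches at most two members of $U$.*

**Proof** Normalize the current scores as in (3), but using the values of $\alpha$ and $F_0$ from the beginning of the stage. Put $\eta=50\kappa$. By the choice of $c_1$, the product $K\eta$ is as small a constant as we wish. Lemma 7 gives
$$|f_u(s,\xi)-s_u|\le\eta\qquad\text{for all }u\in U.\tag{7}$$

Fix a player $y\notin U$. The instance $x(s,\xi)$ is linear in $(s,\xi)$ and vanishes at $(\mathbf 1,0)$. Since there are no biases,
$$f_y(s,\xi)=p\cdot s+m\cdot\xi\qquad\text{with}\qquad\sum_jp_j=1.$$
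Let $q=\max\{0,-\min_jp_j\}$. We distinguish three cases.

*Case 1: some $y\notin U$ has $q+\|m\|\ge8\eta$.* Let $j$ minimize $p_j$, and take $u\in U\setminus\{j\}$. Set
$$s=3\eta e_u+(1-3\eta)(\mathbf 1-e_j),$$
omitting $e_j$ if $q=0$. Choose $\xi$ with $m\cdot\xi=\|m\|$. This example is of type (a), with label $u$. Since $p_u\ge-q$,
$$f_y\ge1-3\eta+(1-6\eta)q+\|m\|\ge1+\eta\ge f_u,$$
so it is a mistake. By (7), every other member of $U$ scores at most $1-2\eta<f_u$. Only $u$ is touched in $U$.

*Case 2: some $y\notin U$ has $q+\|m\|<8\eta$ and $p_y\le0.99$.* Let $j$ maximize $p_j$, so that $p_j\ge1/(K+1)$. Among two members of $U\setminus\{j\}$, let $u$ have the smaller coefficient. Then $p_y+2p_u\le1+Kq$, and hence $p_y+p_u\le0.995+O(K\eta)$. Take $\xi=0$ and
$$s=e_y+(1-\kappa)e_u+0.001e_j,$$
omitting the last term if $j=y$. This example is of type (a), with label $y$. For small $c_1$,
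$$\eta<\frac{0.001}{K+1}-16\eta\le f_y\le0.996+O(K\eta)<1-\kappa-\eta\le f_u.$$
It is therefore a mistake. By (7), it touches no member of $U$ other than $u$ and possibly $j$.

*Case 3: every $y\notin U$ has $q+\|m\|<8\eta$ and $p_y>0.99$.* For each such $y$ and every instance,
$$|f_y-s_y|\le\sum_{j\ne y}|p_j|+\|m\|\le0.01+O(K\eta)<1/16.$$
By (7), the members of $U$ are also within $1/16$ of their selector entries. In any duel, the two duelists thus outscore all other players. The hypothesis errs on some duel in the pool, and that mistake touches at most two players. ■

**Proof of Theorem 6** Each entry admits at least $\log_4\big(\beta/(C_1d^2\delta)\big)$ stages to which Lemma 8 applies. This number is $\Omega(L)$ when $C$ is large. The total number of stages is therefore
$$GB\binom d2\,\Omega(L)=\Omega(knL).$$
By Lemma 8, each stage costs at least one mistake. It costs at least $c_0d/4$ mistakes if only two rows change per mistake.

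Against an ultraconservative algorithm without biases, the adversary uses the mistakes of Lemma 9 as long as $|U|\ge3$. By the time the stage ends or $|U|\le2$, at least $c_0d/2$ players have left $U$, at most two at a time. Again the stage costs at least $c_0d/4=\Omega(\min\{k,n\})$ mistakes. ■

## 6. A Lower Bound with Biases

We now show that the factor $\sqrt k$ in Theorem 5 is necessary.

**Theorem 10** *There is an absolute constant $C$ such that, for $k\ge C$, $n\ge e^{C\sqrt k\log k}$ and $R/\gamma\ge(kn)^C$, every ultraconservative algorithm, with or without biases, makes $\Omega(k^{3/2}nL)$ mistakes on some $(R,\gamma)$-separable sequence of nonnegative instances.*

*Moreover, for every $\varepsilon>0$ there is a $C_\varepsilon$ such that the lower bound $\Omega(k^{3/2-\varepsilon}nL)$ holds for $k\ge C_\varepsilon$, $n\ge k^{C_\varepsilon}$ and $R/\gamma\ge(kn)^C$.*

The adversary exhibits each new fact about the target on many disjoint pairs of classes. A *matching system* of width $D$ consists of:

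- vectors $w_r(\theta)\in[-k,k]^D$, one per class, that depend linearly on parameters $\theta_t\in[0,1]$;
- for each $t$, a family of $\nu_t$ disjoint pairs of classes $(u,v)$, each with a fixed vector $\xi\in\{0,1\}^D$ such that $(w_u-w_v)\cdot\xi=\theta_t$ for all $\theta$.

The *value* of the system is $\sum_t\nu_t$.

**Lemma 11** *Let $k\ge3$, and suppose there is a matching system of width $D\le(n-k)/2$ and value $V$. If $R/\gamma\ge(kn)^C$, then every ultraconservative algorithm, with or without biases, makes $\Omega(VL)$ mistakes on some $(R,\gamma)$-separable sequence of nonnegative instances.*

**Proof** All $k$ classes are players. Let $\kappa=0.001$. Multiply the $w_r$ by $\kappa/(4k\sqrt D)$ and the vectors $\xi$ by $1/\sqrt D$. Now $\|w_r\|\le\kappa/4$ and $\|\xi\|\le1$. The identities become $(w_u-w_v)\cdot\xi=\lambda\theta_t$, where $\lambda=\kappa/(4kD)$.

Use the prototypes $(e_r,w_r/2,-w_r/2)$ and the nonnegative instances $(s,\mathbf 1+\xi,\mathbf 1-\xi)$, padded with zeros. The target scores are $s_r+w_r\cdot\xi$. The adversary keeps an interval for each $\theta_t$, initially $[0,1]$.

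A stage for $t$ starts with the duels of Lemma 7, for $\tau=\kappa$ and all $\xi$. Every candidate labels them with margin at least $\kappa/2$. The adversary presents mistakes among them until none remains. At that point $|f_r-s_r|\le0.05$ on all instances.

Let the interval of $\theta_t$ have midpoint $\theta^\circ$ and length $\ell$. For each of the $\nu_t$ pairs, consider the duel with its vector $\xi$ and
$$s=\tfrac12(e_u+e_v)+\lambda\theta^\circ e_v.$$
If $F_u\le F_v$ in at least half of these duels, keep the top third of the interval, so that each duel has label $u$. Otherwise keep the bottom third, so that each has label $v$. In both cases the margin is at least $\lambda\ell/6$, and at least $\nu_t/2$ of the duels are mistakes.

Present these mistakes in turn. Untouched duelists have normalized score at least $0.45$, and all other untouched rows have normalized score at most $0.05$. By induction, each duel touches no new rows except its own pair. The remaining duels are thus still mistakes, and the stage costs at least $\nu_t/2$.

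Candidates have norm at most $\sqrt{2k}$ and instances have norm at most $2\sqrt n$. The adversary can therefore continue while $\lambda\ell/6\ge2\sqrt{2kn}\,\gamma/R$, which allows $\Omega(L)$ stages for each $t$. ■

We obtain matching systems from coded caching. Half of the classes hold broadcasts, and the other half hold caches.

**Lemma 12** *Let $h=\lfloor k/2\rfloor$. Let $(H_v)_{v\in\mathbb Z_h}$ be $m$-subsets of $[N]$, any two of which share at most $j<m$ elements. Let $p$ be an integer with $1\le p\le(N-m)/2$, and put $\sigma=p/N$. There is a matching system whose width and value satisfy*
$$D\le\binom Np\big(\sigma^{-m}+h2^m\sigma^{m-j}\big),\qquad V\ge h^22^{-m}\binom Np.$$

**Proof** The parameters are $\theta_{i,P}$, for $i\in\mathbb Z_h$ and $p$-subsets $P\subseteq[N]$. There are $h$ *senders* and $h$ *receivers*, each indexed by $\mathbb Z_h$. Senders use one block of coordinates and receivers use another. A leftover class has $w_r=0$.

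For each $(p+m)$-subset $Q$, sender $u$ stores in coordinate $Q$ the number
$$\sum_{v:\,H_v\subseteq Q}\theta_{u+v,\;Q\setminus H_v}.$$
Receiver $v$ lists all parameters $\theta_{i,P}$ with $|P\cap H_v|\ge m-j$.

Fix $(i,P)$. For each $v$ with $H_v\cap P=\emptyset$, pair receiver $v$ with sender $i-v$. These pairs are disjoint. The sender's entry at $Q=P\cup H_v$ contains the term $\theta_{i,P}$. The set indexing any other term contains $H_v\setminus H_{v'}$ for some $v'\ne v$, so the receiver lists that term. Let $\xi$ select coordinate $Q$ and the positions of these other terms in the receiver's list. This gives the required identity.

A random $p$-set avoids a given $H_v$ with probability $\prod_{l=0}^{m-1}\big(1-\frac p{N-l}\big)\ge2^{-m}$. This gives the bound on $V$. The senders use $\binom N{p+m}\le\sigma^{-m}\binom Np$ coordinates. By a union bound, each receiver lists at most $h\binom mj\sigma^{m-j}\binom Np$ numbers. ■

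**Proof of Theorem 10** For $n\ge2k+4D$, concatenate $\lfloor(n-k)/(2D)\rfloor=\Omega(n/D)$ copies of this system, with separate parameters. Lemma 11 then gives $\Omega(g\,knL)$ mistakes, where
$$g=\frac{h2^{-m}}{\sigma^{-m}+h2^m\sigma^{m-j}}.$$

For the first claim, let the $H_v$ be distinct singletons, with $N=h$, $j=0$ and $p=\lceil\sqrt h\rceil$. Then $g=\Omega(\sqrt k)$ and $D=e^{O(\sqrt k\log k)}$.

For the second claim, assume $\varepsilon\le1/8$, and put
$$m=\lceil\varepsilon\log_2h\rceil,\qquad j=\lfloor\varepsilon m\rfloor,\qquad q=\lceil2^{2/\varepsilon^2}\rceil,\qquad N=qm.$$
The fraction of words in $[q]^m$ that agree with a given word in more than $j$ positions is at most $2^mq^{-\varepsilon m}\le1/h$. We can thus greedily choose $h$ words with pairwise agreement at most $j$. Let the $H_v$ be their graphs in $[m]\times[q]$.

Set $\sigma_0=h^{-1/(2m)}$ and $p=\lceil\sigma_0N\rceil$. As $h$ grows, $\sigma_0$ tends to $2^{-1/(2\varepsilon)}\le1/16$. For large $h$ we therefore have $\sigma_0\le\sigma\le2\sigma_0$ and $p\le(N-m)/2$. The denominator of $g$ is at most $2\cdot4^mh^{(1+\varepsilon)/2}$, so
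$$g\ge\tfrac12\,8^{-m}h^{(1-\varepsilon)/2}\ge\tfrac1{16}h^{1/2-4\varepsilon}.$$
Since $\binom Np\le2^{qm}$, the width $D$ is polynomial in $k$ for fixed $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ■

## 7. Summary

We have shown that ultraconservativeness, unlike conservativeness, has a price. For small margins and high dimension the price is $\Theta(k)$, and it falls to $\Theta(\sqrt k)$ with biases or nonnegative instances. The saving is not available to algorithms that update only the correct prototype and its strongest competitor.

Some questions remain open. Without biases, the price lies between $\Omega(\min\{k,n\})$ and $O(\sqrt k+n\log(1+k/n))$. These bounds leave a logarithmic gap for $\sqrt k\le n\ll k$ and a larger gap below $\sqrt k$. Our lower bounds use adaptive adversaries and do not cover randomized algorithms facing a sequence fixed in advance. Finally, program (1) has exponentially many blocks and Version 1 uses exact centerpoints, so we make no claim of computational efficiency.

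## Appendix A. Technical Proofs

**Proof of Lemma 4:** Choose a basis $(v_i)$ and numbers $a_i>0$ such that
$$\Sigma^1=\sum_iv_iv_i^\top,\qquad\Sigma^0=\sum_ia_i^2v_iv_i^\top.$$

First take $\bar\Sigma=\sum_i\big(\frac{1+a_i}2\big)^2v_iv_i^\top$. By the triangle inequality, $(\bar w,\bar\Sigma)$ satisfies every vector that both pairs satisfy. By convexity, $\|\bar w\|^2+\operatorname{tr}\bar\Sigma$ is at most the average of the corresponding quantities for the two pairs. Moreover,
$$\log\det\bar\Sigma-\tfrac12\big(\log\det\Sigma^0+\log\det\Sigma^1\big)=\sum_i\log\frac{(1+a_i)^2}{4a_i}.$$
Every summand is nonnegative, which proves the first claim. If some $a_i\ge2$, its summand is at least $\log(9/8)$, which proves the second claim as well.

It remains to prove the second claim when all $a_i<2$. Put
$$\Gamma=\sum_ia_iv_iv_i^\top,\qquad\Delta=\frac{w^1-w^0}2,\qquad\bar\Sigma=\Gamma+\Delta\Delta^\top.$$
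If both pairs satisfy a vector $b$, then $\bar w\cdot b\ge0$. By the Cauchy–Schwarz inequality,
$$(\bar w\cdot b)^2-(\Delta\cdot b)^2=(w^0\cdot b)(w^1\cdot b)\ge\sqrt{(b^\top\Sigma^0b)(b^\top\Sigma^1b)}\ge b^\top\Gamma b.$$
Hence $(\bar w,\bar\Sigma)$ satisfies $b$.

We also have $\|\bar w\|^2+\|\Delta\|^2=\frac12(\|w^0\|^2+\|w^1\|^2)$ and $\operatorname{tr}\Gamma\le\frac12(\operatorname{tr}\Sigma^0+\operatorname{tr}\Sigma^1)$. Finally, $\log\det\bar\Sigma$ exceeds the average log-determinant by $\log(1+\Delta^\top\Gamma^{-1}\Delta)$. For the vector $z$ in the statement,
$$\Delta^\top\Gamma^{-1}\Delta\ge\frac{(\Delta\cdot z)^2}{z^\top\Gamma z}\ge\frac{z^\top\Sigma^1z/4}{2z^\top\Sigma^1z}=\frac18.$$
■

**Proof of Lemma 7:** Fix $y\ne r$, and view $F_y-F_r$ as a function of $s$. Let $Q$ be the box defined by $s_y=s_r\in[1/2,3/4]$ and $s_j\in[0,1/4]$ for all other $j$. For $s\in Q$, the two points $s\pm\tau(e_y-e_r)/2$ are duels covered by the assumption. Hence
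$$|F_y-F_r|<\tau\alpha_{yr}\quad\text{on }Q,$$
and in particular $\alpha_{yr}>0$.

Since $F_y-F_r$ is affine and $Q$ is centrally symmetric, the bound $7\tau\alpha$ holds on the box obtained by dilating $Q$ by a factor of $7$ about its center. That box contains every point of the cube with $s_y=s_r$. Every $s$ in the cube is such a point plus $(s_y-s_r)(e_y-e_r)/2$. Therefore, on the whole cube,
$$|F_y-F_r-\alpha_{yr}(s_y-s_r)|\le7\tau\alpha.\tag{8}$$

For distinct $y,r,j$, apply (8) to all three pairs at $s=e_y$. This gives $|\alpha_{yr}-\alpha_{yj}|\le21\tau\alpha$. Any two pairs are linked by at most two such comparisons, so $|\alpha_{yr}-\alpha|\le42\tau\alpha$ for every pair. Substituting this in (8) for the pair $(r,0)$ and dividing by $\alpha$ gives $|f_r-s_r|\le49\tau$. ■
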